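# The price of coupling left- and right-sided α-clusterings

Claude

*Autonomous unpublished manuscript*

**Abstract:** An asymmetric divergence defines two $k$-means problems on a set of histograms, a left-sided one and a right-sided one. Mixed α-clustering keeps both centroids of each cluster, but makes them share one partition. We ask what this coupling costs, by comparing the best mixed clustering into $K$ clusters with the two sided optima for $k$ clusters. For $|\alpha|<1$ the ratio is bounded already at $K=k$. For $|\alpha|\ge1$, which includes the Kullback-Leibler and $\chi^2$ divergences, we determine its worst case up to constant factors for every $k$ and every $K\le k^2$. The ratio is unbounded for $K\le 2k-2$. From $K=2k-1$ on, it is of order $1+\log(k^2/K)$ when $|\alpha|=1$, and $(k^2/K)^{(|\alpha|-1)/(2|\alpha|)}$ when $|\alpha|>1$. Normalizing the centroids raises the threshold by exactly one cluster and changes the exponent to $(|\alpha|-1)/2$. The upper bounds are constructive and do not depend on the number of histograms, their weights, the number of bins or the range of the bin values. Finally, a partition that must serve all mixing parameters at once needs $k^2$ clusters in the worst case.

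**Keywords:** α-divergence, mixed divergence, sided centroids, $k$-means clustering, bicriteria approximation, pair decomposition.

## 1. Introduction: Motivation and background

### 1.1. Clustering histograms from two sides

Documents and images are often summarized by histograms of words, and then grouped by $k$-means under an information divergence. The center may occupy either argument of the divergence, and the two choices penalize different things. For the Kullback-Leibler (KL) divergence, the right-sided cost is sensitive to a few members of a cluster using a word that the others lack. The left-sided cost is sensitive to a few members lacking a word that the others use.

Mixed clustering avoids this choice. It was introduced for Bregman divergences by Nock, Luosto and Kivinen [1], and developed for α-divergences by Nielsen, Nock and Amari [2]. Each cluster carries a left centroid and a right centroid, so the two sides are free to have different centers but not different partitions. This raises a question: *how many clusters does one partition need in order to be about as good as the two sided partitions are separately?*

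The common refinement of the two partitions loses nothing, but it may have $k^2$ clusters. It is not enough to pool the $2k$ centers, because a histogram must find a good left center and a good right center in the same pair.

### 1.2. Sided and mixed α-clustering

Put $\beta=\frac{1-\alpha}{2}$. The α-divergence between positive histograms with $d$ bins is

$$D_\alpha(p:q)=\sum_{i=1}^d\frac{\beta p^i+(1-\beta)q^i-(p^i)^\beta(q^i)^{1-\beta}}{\beta(1-\beta)}=D_{-\alpha}(q:p).$$

Its limit cases are $D_{-1}(p:q)=D_1(q:p)=\sum_i \big(p^i\log(p^i/q^i)-p^i+q^i\big)$.

Let $\mathcal H$ be a finite set of histograms with weights $w_h>0$. The sided costs of a cluster $C\subseteq\mathcal H$ are

$$L(C)=\min_l\sum_{h\in C}w_hD_\alpha(l:h),\qquad R(C)=\min_r\sum_{h\in C}w_hD_\alpha(h:r).$$

We treat both settings of [2]:

- In the *positive case*, data and centers are arbitrary positive histograms. The minimizers $l$ and $r$ are the bin-wise weighted power means of orders $1-\beta$ and $\beta$ ([2], Theorem 2).
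- In the *frequency case*, data and centers have total mass one. The minimizers are the same means, normalized ([3]; [2], Theorem 3).

The cost of a partition $\mathcal P$ is the sum over its clusters. Neither cost increases when a cluster is split or loses members. For $\lambda\in(0,1)$, the mixed cost is $\lambda L(\mathcal P)+(1-\lambda)R(\mathcal P)$. We write $L_k$, $R_k$ and $M_k$ for the least left, right and mixed costs with at most $k$ clusters.

### 1.3. The price of coupling

**Definition 1 (Price of coupling)** *In the positive case, let*

$$\rho(k,K)=\sup_{\mathcal H}\frac{M_K}{\lambda L_k+(1-\lambda)R_k},$$

*where $\mathcal H$ ranges over weighted sets of more than $k$ distinct histograms, with any number of bins. The same quantity in the frequency case is denoted by $\tilde\rho(k,K)$.*

Both prices are at most one for $K\ge k^2$. When $|\alpha|<1$, they are bounded already for $K=k$. Indeed, $D_\alpha(t:1)/(\sqrt t-1)^2$ then has finite positive limits at $0$, $1$ and $\infty$. Hence $L$ and $R$ agree up to a constant factor, and the cheaper of the two sided partitions will do. The question concerns $|\alpha|\ge1$, where the two costs of a single cluster can differ by an arbitrary factor.

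To our knowledge this price has not been studied. The closest results compare divergences under restrictions on the data. Lemma 6 of [2] relates the two sided costs for $|\alpha|<1$, with a factor depending on the range of the bin values. The guarantees of [1], and those for $\mu$-similar Bregman divergences [4,5], depend on how much the curvature of the generator varies. Chaudhuri and McGregor [6] treat right-sided KL clustering of $n$ arbitrary distributions through the Hellinger distance, losing a factor $O(\log n)$. Like [2,6], we use the Hellinger distance as an intermediary, but our bounds involve neither the range nor $n$.

With a single bin, optimal sided clusters are intervals [7], so their common refinement has at most $2k-1$ clusters. We shall see that this same number suffices for a bounded price in every dimension.

### 1.4. Notations and paper overview

We assume $k\ge2$ and put $s=k^2/K$. Changing the sign of α exchanges the two sides, so in all proofs $\alpha\le-1$, that is, $\beta\ge1$. We set $\theta=1-1/\beta$ and write $D=D_\alpha$, also for a single bin. The divergence is homogeneous of degree one. On one bin it grows when either argument moves away from the other, and

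$$D(x:y)\le y\quad\text{for }x\le y,\qquad D(x:y)\to\infty\quad\text{as }y\to0.\tag{1}$$

Roots, minima, maxima and inequalities of histograms are taken bin-wise. We write $\tilde p=p/\|p\|_1$ and $Q(p,q)=\|\sqrt p-\sqrt q\|_2^2$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on α, and also on λ when mixed costs are involved.

Section 2 states the main theorem and describes the coupling algorithm. Section 3 proves the lower bounds. Section 4 considers all values of λ at once, and Section 5 concludes. Appendix A analyzes the algorithm, using properties of α-divergences proved in Appendix B.

## 2. Coupling two sets of centers

For $s\ge1$, define $\Gamma(s)=\tilde\Gamma(s)=1+\log s$ if $|\alpha|=1$, and

$$\Gamma(s)=s^{\frac{|\alpha|-1}{2|\alpha|}}=s^{\frac{\theta}{1+\theta}},\qquad\tilde\Gamma(s)=s^{\frac{|\alpha|-1}{2}}=s^{\beta-1}\qquad\text{if }|\alpha|>1.$$

**Theorem 1 (Price of coupling)** *Fix $|\alpha|\ge1$ and $\lambda\in(0,1)$.*

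1. *We have $\rho(k,K)=\infty$ for $K\le2k-2$, and $\rho(k,K)\asymp\Gamma(k^2/K)$ for $2k-1\le K\le k^2$.*
2. *We have $\tilde\rho(k,K)=\infty$ for $K\le2k-1$, and $\tilde\rho(k,K)\asymp\tilde\Gamma(k^2/K)$ for $2k\le K\le k^2$.*

**Table 1.** The least $K$ with a finite price, and the order of the price at that $K$.

| | Least $K$ | KL ($\alpha=\pm1$) | $\chi^2$ ($\alpha=\pm3$) |
|---|---|---|---|
| Positive centroids | $2k-1$ | $\log k$ | $k^{1/3}$ |
| Frequency centroids | $2k$ | $\log k$ | $k$ |

The upper bounds follow from a stronger statement, which does not involve the data.

**Theorem 2 (Coupling)** *Let $|\alpha|\ge1$ and $2k-1\le K\le k^2$. From any positive histograms $l_1,\dots,l_k$ and $r_1,\dots,r_k$ one can compute, in a number of operations polynomial in $k$ and $d$, a set $\mathcal C$ of at most $K$ pairs of centers such that every positive histogram $h$ satisfies*

$$\min_{(l,r)\in\mathcal C}\big[D(l:h)+D(h:r)\big]\lesssim\Gamma(s)\Big[\min_uD(l_u:h)+\min_vD(h:r_v)\Big].\tag{2}$$

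*If $K\ge2k$ and the given centers are frequency histograms, the same holds with frequency centers in $\mathcal C$ and with $\tilde\Gamma$ in place of $\Gamma$.*

Apply (2) to optimal sided centers and take the weighted sum over $\mathcal H$. This gives $M_K\lesssim\Gamma(s)(L_k+R_k)$, and likewise in the frequency case. These are the upper bounds of Theorem 1.

To build $\mathcal C$, regard the $\sqrt{l_u}$ and $\sqrt{r_v}$ as $2k$ labeled points of Euclidean space. A *pair* $(u,v)$ has left end $\sqrt{l_u}$, right end $\sqrt{r_v}$ and length $\|\sqrt{l_u}-\sqrt{r_v}\|_2$. Algorithm 1 divides the $k^2$ pairs into *groups*, each of which will supply one element of $\mathcal C$. Along the way it fuses the points into larger and larger *pieces*, and the fusions pay for the groups. Its parameters are

$$(a,b)=\begin{cases}\big(\lceil(8s)^{\theta/(1+\theta)}\rceil,\ \lceil(8s)^{1/(1+\theta)}\rceil\big)&\text{in the positive case,}\\ \big(1,\ \lceil8s\rceil\big)&\text{in the frequency case.}\end{cases}\tag{3}$$

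---

**Algorithm 1: Grouping the pairs of centers**

**Input:** The $2k$ points and the integers $a,b$.

Let the pieces be the classes of coinciding points. The pairs inside each piece form one group. Set $\ell\leftarrow0$.

**while** some pair is ungrouped **do**

1. Set $\ell\leftarrow\max(200\ell,\ \text{least length of an ungrouped pair})$.
2. *(Frequency case only.)* If $\ell>1/400$, divide the $p$ current pieces into $\lceil p/b\rceil$ batches of at most $b$ pieces. Group the remaining pairs by the piece of their left end and the batch of their right end, and stop.
3. Call an ungrouped pair *short* if its length is at most $\ell$. Form a graph by joining two pieces whenever a short pair connects them.
4. Fuse each component with two or three pieces into one piece. The ungrouped pairs inside it form one group.
5. Order each larger component so that consecutive pieces are at graph distance at most three. Cut this order into runs of four to seven pieces, and fuse each run. Let $m$ be the number of pieces made in this step.
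6. Call an ungrouped pair *active* if it is short or lies inside one of these $m$ pieces. Draw an arrow $X\to Y$ if an active pair has its left end in $X$ and its right end in $Y$, allowing $X=Y$.
7. As long as some $Y$ receives arrows from at least $a$ pieces that belong to no block, make exactly $a$ of those pieces a new *block*. Separately, divide the $m$ pieces into $\lceil m/b\rceil$ batches of at most $b$ pieces.
8. Group the active pairs whose left end lies in a block by that block and the batch of their right end. Group the other active pairs by the piece of their right end.

**Output:** The nonempty groups.

---

Step 5 uses the theorem of Sekanina and Karaganis that the cube of a connected graph has a Hamiltonian path [8]. Such a path is found by traversing a spanning tree. The output resembles a well-separated pair decomposition [9], although we need no separation and allow no dependence on the dimension. Contraction at geometric scales is borrowed from [10], and the division into dense and sparse parts in Steps 7 and 8 is familiar from graph spanners [11].

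**Remark 1** *Since $\lambda L_k+(1-\lambda)R_k\le M_k$, Theorem 2 reduces mixed clustering to sided clustering. In the positive case, any two $\gamma$-approximate sided solutions yield $2k-1$ clusters of mixed cost $\lesssim\gamma\,\Gamma(k)M_k$.*

**Remark 2** *A linear threshold is not a general property of Bregman divergences. Let $F(x)=\sum_{i=1}^k\log(1+e^{x^i})$, whose conjugate $F^*$ is bounded on $(0,1)^k$, and take the generator $F(x)+F^*(y)$. Let $x_u$ equal $T$ in coordinate $u$ and $-T$ elsewhere, and consider the $k^2$ points $(x_u,\nabla F(x_v))$. The sided costs are Jensen gaps of the generator and of its conjugate [12]. Up to bounded terms, they are therefore the Jensen gaps of $F$ on the $x_u$ and on the $x_v$, respectively. As $T\to\infty$, both sided optima stay bounded, while the mixed cost of any two points diverges. Thus $k^2$ clusters are needed.*

## 3. Lower bounds

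### 3.1. Positive centroids

**Lemma 1 (Positive threshold)** *We have $\rho(k,2k-2)=\infty$, even with one bin.*

**Proof** Let $S,T,W>2$. Define $t_0<\dots<t_{2k-2}$ by $t_0=1$ and, for odd $j$, by $t_j=St_{j-1}$ and $t_{j+1}=Tt_j$. Give $t_j$ the weight $w_j=W$ for even $j$, and $w_j=1/t_{j+1}$ for odd $j$.

Take the $k$ even points as centers on both sides. By (1), an odd point pays at most $w_jD(t_{j-1}:t_j)\le1$ on the left and at most $w_jD(t_j:t_{j+1})\le1$ on the right. Hence $L_k,R_k\le k$.

A partition into at most $2k-2$ clusters puts two points $t_i<t_j$ together. We bound the cost of these two points alone.

- Suppose $j$ is odd. Then $t_i\le t_j/S$ and $w_i\ge Sw_j$, so the right centroid satisfies $r^\beta\le2t_j^\beta/S$. The right cost is at least $w_jD(t_j:r)\ge T^{-1}D(1:(2/S)^{1/\beta})$.
- Suppose $j$ is even and $i$ is odd. As $W\to\infty$, the left centroid tends to $t_j$. The lower limit of the left cost is at least $w_iD(t_{i+1}:t_i)=D(1:1/T)$.
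- If both indices are even, both costs are positive multiples of $W$.

By (1), all three bounds become arbitrarily large on choosing first $T$, then $S$, then $W$. □

For the next constructions we need the cost of a bin with two values. On one bin, a cluster of total weight $W$, arithmetic mean $\bar x$ and centroids $l,r$ has

$$L=\frac{W(\bar x-l)}{\beta},\qquad R=\frac{W(r-\bar x)}{\beta-1},$$

with $R=\sum_h w_hh\log(h/\bar x)$ if $\beta=1$. Suppose that weight $W_1\in(0,W)$ lies at the value $1$ and the rest at the value $\eta$. As $\eta\to0$, we have $l\to0$ and $r\to(W_1/W)^{1/\beta}$. Therefore

$$L\to\frac{W_1}{\beta},\qquad R\to\frac{W_1}{\beta}\ln_\theta\frac{W}{W_1},\tag{4}$$

where $\ln_\theta t=(t^\theta-1)/\theta$ and $\ln_0=\log$. A constant bin costs nothing.

**Lemma 2 (Positive trade-off)** *For $k\le K\le k^2$, we have $\rho(k,K)\gtrsim\Gamma(s)$.*

**Proof** First, $\rho(k,K)\gtrsim1$. Take the $2K$ histograms $\mathbf 1+e_j$ in $2K$ bins, with unit weights. On $[1,2]$ the divergence is comparable to the squared difference, so both costs of a cluster of size $m$ are $\asymp m-1$. Thus $M_K\gtrsim K$ and $L_k,R_k\lesssim K$. We may now assume that $s$ exceeds any fixed constant.

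Take $k^2$ histograms $h_{uv}$ of unit weight, with $2k$ bins. The first $k$ bins of $h_{uv}$ equal $1$, except that the $u$-th equals $\eta$. The last $k$ bins equal $\eta$, except that the $v$-th equals $1$. Call $u$ the row and $v$ the column. There are finitely many partitions, so we may compute with the limits (4).

Each row has left cost $k/\beta$. Each column has right cost

$$\frac{k(k-1)}{\beta}\ln_\theta\frac{k}{k-1}\le\frac k\beta,$$

since $\ln_\theta t\le t-1$. Hence $L_k,R_k\le k^2/\beta$.

Let a cluster $C$ have $m$ members, meeting $t$ rows, with $m_v$ members in column $v$. The first $k$ bins contribute $(t-1)m/\beta$ to $L(C)$. Since $m_v\le t$, the last $k$ bins contribute at least $(m/\beta)\ln_\theta(m/t)$ to $R(C)$. Consequently

$$L(C)+R(C)\ge\frac m\beta\Big(t-1+\ln_\theta\frac mt\Big)\ge\frac m\beta\big(\Gamma(m)-2\big).$$

For $\theta=0$, the last step uses $t-1\ge\log t$. For $\theta>0$, it uses $\ln_\theta x\ge x^\theta-1$ for $x\ge1$, and $\max(t,(m/t)^\theta)\ge m^{\theta/(1+\theta)}$.

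In a partition into at most $K$ clusters, at least half of the histograms lie in clusters of size at least $s/2$. Thus $M_K\gtrsim k^2\,\Gamma(s)$. □

### 3.2. Frequency centroids

Lower bounds pass from the positive case to the frequency case.

**Lemma 3 (Padding)** *Append to every $h\in\mathcal H$ a bin of value $B-\|h\|_1$, and divide by $B$. As $B\to\infty$, the frequency costs of each cluster, multiplied by $B$, tend to its original positive costs. In particular, $\tilde\rho\ge\rho$.*

**Proof** The rescaled costs are at least the original ones, as we see by ignoring the new bin and the constraint on the centers. For the converse, pad the positive centroids in the same way and use $D(B-x:B-y)=O(1/B)$. □

**Lemma 4 (Frequency threshold)** *We have $\tilde\rho(k,2k-1)=\infty$.*

**Proof** For $B\ge1$, define $1=t_0>t_1>\dots>t_{2k-1}>0$ by $D(t_j:t_{j+1})=B$. This is possible by (1), and $t_1\to0$ as $B\to\infty$. Assume $t_1\le1/(2k)$, and let $Z=\sum_jt_j\in[1,2k]$.

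With indices modulo $2k$, define $2k$ frequency histograms by $h_j^i=t_{j-i}/Z$. Give them weight $W\ge1$ for even $j$ and weight $1$ for odd $j$. By (1), $D(h_j:h_{j+1})\le2kB$. Taking the even histograms as centers gives $L_k,R_k\le2k^2B$.

Put $E=D(\frac1{2k}:t_2)$. Since $2kt_2\le t_2/t_1<1$, homogeneity yields

$$E\ge\frac{D(1:t_2/t_1)}{2k}=\frac{B}{2kt_1}.$$

A partition into at most $2k-1$ clusters puts two histograms together.

- Suppose their indices are not cyclically adjacent. In each bin, one of the two is at most $t_2$. Every frequency center has a bin of value at least $1/(2k)$, so their left cost is at least $E$.
- Suppose they are $h_j$ and $h_{j+1}$. As $W\to\infty$, both centroids tend to the heavy one. The sum of the two costs then has lower limit at least $D(h_{j+1}:h_j)$. Bin $j+1$ alone contributes at least $E$ to this divergence.

Since $E/B\to\infty$ as $B\to\infty$, the price is infinite. □

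**Lemma 5 (Frequency trade-off)** *For $k\le K\le k^2$, we have $\tilde\rho(k,K)\gtrsim\tilde\Gamma(s)$.*

**Proof** Lemmas 2 and 3 settle the case $\beta=1$ and the case of bounded $s$. Let $\beta>1$. Substituting the normalized centroid shows that a cluster of weight $W$, with positive right centroid $r$, has frequency cost

$$R(C)=W\,\frac{\|r\|_1^\beta-1}{\beta(\beta-1)}.\tag{5}$$

Put $N=3k$. Use $k$ bins indexed by $u$ and $kN$ bins indexed by $(v,z)$, where $1\le u,v\le k$ and $1\le z\le N$. The histogram $h_{uvz}$ has unit weight. It is obtained by putting $1$ in bins $u$ and $(v,z)$, putting $\eta$ elsewhere, and normalizing. We let $\eta\to0$.

For fixed $u$, take the left center obtained by putting $1$ in bin $u$ and $\eta$ elsewhere, and normalizing. It is at most $2h_{uvz}$, so each histogram pays $O(1)$ by (9) in Appendix B. For fixed $v$, the positive right centroid has limiting mass $(k^\theta+N^\theta)/2\le N^\theta$. By (5), $L_k+R_k\lesssim k^2N\cdot N^{\beta-1}$.

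In a partition into at most $K$ clusters, at least half of the histograms lie in clusters of size $m\ge sN/2>k$. The members of such a cluster cannot all share the same $(v,z)$. If they do not all share the same $u$, then every bin is $O(\eta)$ in some member. The left cost then diverges, because a frequency center has a bin of value at least $1/d$.

If they do share $u$, their indices $(v,z)$ are distinct, so $\|r\|_1\ge m^\theta/2$ in the limit. By (5), for large $s$, the right cost per member is $\gtrsim(sN)^{\beta-1}$. Hence $M_K\gtrsim k^2N(sN)^{\beta-1}$. □

Together with Theorem 2, these lemmas prove Theorem 1.

## 4. One partition for all mixing parameters

The soft clustering of [2] adjusts λ as it runs, so one may want a partition that does not commit to a value of λ. A partition $\mathcal P$ has mixed cost at most $cM_k$ for every λ if and only if

$$L(\mathcal P)\le cL_k\quad\text{and}\quad R(\mathcal P)\le cR_k.\tag{6}$$

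The common refinement achieves $c=1$ with $k^2$ clusters. Not one of these clusters can be saved in general.

**Theorem 3 (Unknown mixing parameter)** *Let $|\alpha|\ge1$, $k\ge2$ and $c\ge1$. In both the positive and the frequency case, there is a weighted set on which every partition satisfying (6) has at least $k^2$ clusters.*

**Proof** By Lemma 3 it suffices to treat the positive case. For $1\le u,v\le k$ and $1\le z\le N$, create a histogram $h_{uvz}$ of weight $T^{-u}/N$, where $T>2\beta ck^7$. Its first bin equals $v$. For each $(u',z')$ it has a further bin of value $T^{u'}/N$, except that this value is multiplied by $\eta<1$ when $(u',z')=(u,z)$.

Partition by $u$. The first bin contributes at most $k^3$ to the left cost, by (1) with center $1$. The other nonconstant bins contribute at most $k^2$ in total, since $L\le W\bar x$ on each bin. So $L_k\le2k^3$. Partitioning by $v$, with the unmultiplied values as centers, gives $R_k\le k^2/N$ by (1).

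Now take a partition with fewer than $k^2$ clusters. For each $(u,v)$, choose a cluster containing at least $N/k^2$ of the histograms $h_{uvz}$. Two distinct indices $(u,v)$ and $(u',v')$ choose the same cluster $C$.

If $v\ne v'$, the first bin bounds $R(C)$ below by a positive number independent of $N$ and $\eta$. For large $N$, this exceeds $cR_k$.

Otherwise, say $u<u'$. In at least $N/k^2$ bins $(u',z)$, some member of $C$ has the small value, while members of total weight at least $T^{-u}/k^2$ have the value $T^{u'}/N$. By (4), the limit of $L(C)$ as $\eta\to0$ is at least $T/(\beta k^4)>2ck^3$. So (6) fails for small $\eta$. □

## 5. Conclusion

For $|\alpha|\ge1$, the number of clusters needed to reconcile two sided $k$-clusterings within a data-independent factor is exactly:

1. $2k-1$, for a given λ and positive centroids;
2. $2k$, for a given λ and frequency centroids;
3. $k^2$, for all λ at once.

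In the first two cases we have found the optimal factor, up to constants, for every larger number of clusters up to $k^2$. It is attained by an algorithm that sees only the $2k$ sided centers. We have not optimized the constants, and their sharp dependence on α and λ remains open.

## Appendix A. Proof of Theorem 2

For a finite set $X$ of points, let $\Delta(X)$ be the length of the diagonal of the smallest axis-parallel box containing $X$. It is at least the diameter of $X$.

**Lemma 6** *Suppose that each of $X_1,\dots,X_m$ satisfies $\Delta(X_j)\le x$ and has a point within distance $y$ of a fixed point $z$. Then $\Delta(\bigcup_jX_j)\le2\sqrt m\,(x+y)$.*

**Proof** Let $\xi_j^i=\max_{q\in X_j}|q^i-z^i|$. The triangle inequality gives $\|\xi_j\|_2\le x+y$. The $i$-th side of the box of the union is at most $2\max_j\xi_j^i\le2\big(\sum_j(\xi_j^i)^2\big)^{1/2}$. Square and sum over $i$. □

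**Lemma 7** *Under the assumptions of Theorem 2, Algorithm 1 makes at most $2k$ iterations and returns at most $K$ groups. If $\delta$ is the least length of a pair in a group, then:*

1. *the set of all ends of the group has diameter $O(\delta)$;*
2. *its left ends can be divided into at most $a$ sets, and its right ends into at most $b$ sets, each with $\Delta=O(\delta)$;*
3. *in the frequency case, these sets also have $\Delta\le1/2$.*

**Proof** We show that two invariants hold just after Step 1. Every piece has $\Delta\le\ell$. Every ungrouped pair has length at least $\ell/200$ and has its ends in different pieces. Both hold in the first iteration.

A fusion involves at most seven pieces, all within graph distance $18$ of one of them. Each therefore has a point within $36\ell$ of a fixed point. By Lemma 6, the new piece has $\Delta\le2\sqrt7\cdot37\ell\le200\ell$. All short pairs, and all pairs inside new pieces, are grouped during the iteration. Hence the invariants persist. Every complete iteration has a short pair and thus performs a fusion, which bounds the number of iterations.

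*Shape of the groups.* The initial groups consist of coinciding points. A group made in Step 4 or Step 8 has $\delta\ge\ell/200$. Its left ends lie in at most $a$ pieces and its right ends in at most $b$ pieces, each with $\Delta\le200\ell$. All these pieces are within two arrows of a single piece, ignoring directions. An arrow joins pieces at distance at most $\ell$, so the diameter is $O(\ell)$.

In the frequency case, fusions occur only for $\ell\le1/400$, so every piece has $\Delta\le1/2$. A group made in Step 2 has $\delta>1/80000$, and all its ends lie on the unit sphere. This proves the three properties.

*Number of groups.* Let $\sigma$ count the nonempty groups made initially or in Step 4. Let $m_1,m_2,\dots$ be the values of $m$ in Step 5, and let $p\ge1$ be the final number of pieces. Starting from $2k$ singletons, each of the $\sigma$ groups removes at least one piece, and each run removes at least three. Hence

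$$\sigma+3\sum_jm_j+p\le2k.\tag{7}$$

Blocks are disjoint, so Step 8 makes at most

$$\frac{m_j}{a}\Big\lceil\frac{m_j}{b}\Big\rceil+m_j\le2m_j+\frac{m_j^2}{ab}$$

groups. In the frequency case, where $a=1$, Step 2 adds at most $p\lceil p/b\rceil$ groups. By (3), $ab\ge8k^2/K$.

If $K\le4k$, then $ab\ge2k$. Step 8 then makes at most $3m_j$ groups and Step 2 at most $p$. By (7), the total is at most $2k-p\le2k-1$ in the positive case, and at most $2k$ in the frequency case.

If $K>4k$, the total is at most

$$2k+\frac{\sum_jm_j^2+p^2}{ab}\le2k+\frac{4k^2}{ab}\le2k+\frac K2\le K.\qquad\square$$

It remains to choose two centers for each group. We use the function $\omega$ and Lemma 8 of Appendix B. Fix a group with least length $\delta$, and let $U$ and $V$ index its left and right ends. For any pair $(u,v)$ in the group and any histogram $h$, (9) gives

$$\delta^2\le Q(l_u,r_v)\le2Q(l_u,h)+2Q(h,r_v)\lesssim D(l_u:h)+D(h:r_v).\tag{8}$$

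**Positive case.** Let $z$ be any one of the $r_v$ with $v\in V$, and set

$$l=\min_{u\in U}l_u,\qquad \hat r=\max_{v\in V}r_v,\qquad r=\max\big(z,\ b^{-1/\beta}\hat r\big).$$

The points $\sqrt l$ and $\sqrt{\hat r}$ are corners of the boxes of the left ends and of the right ends. Lemmas 6 and 7 therefore give

$$Q(l,l_u)\lesssim a\delta^2,\qquad Q(\hat r,z)\lesssim b\delta^2,\qquad Q(z,r_v)\lesssim\delta^2.$$

Since $l\le l_u$, (11) yields $D(l:h)\lesssim D(l_u:h)+a\delta^2$.

For the right center, note that $0\le\sqrt r-\sqrt z\le b^{-1/(2\beta)}(\sqrt{\hat r}-\sqrt z)$. Hence $Q(r,z)\lesssim b^\theta\delta^2$. We apply (10) in each bin, with $y=r^i$ and $y'=r_v^i$.

- If $r^i\ge r_v^i$, the factor $\omega$ equals one, and $Q(r^i,r_v^i)\le2Q(r^i,z^i)+2Q(z^i,r_v^i)$.
- If $r^i<r_v^i$, the factor is at most $\omega(b^{1/\beta})$. Moreover $Q(r^i,r_v^i)\le Q(z^i,r_v^i)$, because $z^i\le r^i$.

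Summing over the bins gives

$$D(h:r)\lesssim\omega(b^{1/\beta})\big[D(h:r_v)+\delta^2\big]+b^\theta\delta^2.$$

By (3), each of $a$, $b^\theta$ and $\omega(b^{1/\beta})$ is $\lesssim\Gamma(s)$. With (8), we obtain

$$D(l:h)+D(h:r)\lesssim\Gamma(s)\big[D(l_u:h)+D(h:r_v)\big].$$

Every pair $(u,v)$ belongs to a group, so (2) follows.

**Frequency case.** Normalizing a histogram moves its square root to the nearest point of the unit sphere. Hence $Q(\tilde q,q')\le4Q(q,q')$ for every frequency histogram $q'$.

Let $l=\min_{u\in U}l_u$. Since $a=1$, Lemma 7 gives $Q(l,l_u)\le1/4$ and $Q(l,l_u)\lesssim\delta^2$. Thus $\|l\|_1\ge1/4$, so $\tilde l\le4l_u$, and $Q(\tilde l,l_u)\lesssim\delta^2$. By (11),

$$D(\tilde l:h)\lesssim D(l_u:h)+\delta^2.$$

Divide $V$ into at most $b$ nonempty sets $Y$ as in Lemma 7, and let $q_Y=\max_{v\in Y}r_v$. Then $\|q_Y\|_1\le9/4$, so $\tilde q_Y\ge r_v/4$ for $v\in Y$. Also $Q(\tilde q_Y,r_v)\lesssim\delta^2$ for every $v\in V$.

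Let $r$ be the arithmetic mean of the $\tilde q_Y$. It is a frequency histogram with $r\ge r_v/(4b)$ for every $v\in V$. Since $Q$ is convex in its first argument, $Q(r,r_v)\lesssim\delta^2$. By (10),

$$D(h:r)\lesssim\omega(4b)\big[D(h:r_v)+\delta^2\big].$$

As $\omega(4b)\lesssim\tilde\Gamma(s)$, inequality (8) shows that the pairs $(\tilde l,r)$ satisfy the theorem. □

## Appendix B. Properties of α-divergences

Let $\omega(t)=1$ for $t\le1$ and $\omega(t)=\tilde\Gamma(t)$ for $t\ge1$. This function is nondecreasing and satisfies $\omega(tt')\le\omega(t)\omega(t')$. The following lemma shows that, up to a constant factor, raising a right center or lowering a left center costs only the squared Hellinger distance moved.

**Lemma 8** *Let $\beta\ge1$. For all positive numbers $x,y,y'$,*

$$D(x:y)\asymp\omega(x/y)\,Q(x,y),\tag{9}$$

$$D(x:y)\lesssim\omega(y'/y)\big[D(x:y')+Q(y,y')\big],\tag{10}$$

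$$D(y:x)\lesssim D(y':x)+Q(y,y')\qquad\text{if }y\le4y'.\tag{11}$$

**Proof** For (9), take $y=1$ by homogeneity. The ratio of the two sides is continuous and positive for $x\ne1$. It tends to $1/\beta$ at $0$ and to $2$ at $1$. At infinity it tends to $1/(\beta(\beta-1))$ if $\beta>1$, and to $1$ if $\beta=1$. It is therefore bounded above and below by positive constants.

For the other two claims we use (9), together with $Q(x,y)\le2Q(x,y')+2Q(y,y')$.

If $x\le\max(y,4y')$, then $\omega(x/y)\le\omega(4)\omega(y'/y)$, and (10) follows. Otherwise $Q(x,y)\le x\le4Q(x,y')$ and $\omega(x/y)\le\omega(x/y')\omega(y'/y)$, which again gives (10).

Now let $y\le4y'$. If $x\ge y'/4$, then $\omega(y/x)\le\omega(16)$, and (11) follows. Otherwise $Q(y,x)\le4y'\le16Q(y',x)$ and $\omega(y/x)\le\omega(4)\omega(y'/x)$, which gives (11). □
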